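# The Held–Karp relaxation is asymptotically exact for k-fold asymmetric tours

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-fold tour of a directed graph is an Eulerian multiset of arcs that enters every nonempty proper vertex set at least $k$ times. For $k=1$, finding a cheapest one is the Asymmetric Traveling Salesman Problem (ATSP), whose Held–Karp relaxation has an integrality gap between 2 and a constant. We prove that, for nonnegative costs, the gap for $k$-fold tours is $1+O(k^{-1/16})$, whatever the number of vertices. The proof rounds the solution while keeping every cut nearly balanced, and restores exact balance only at the end. It uses results from two recent preprints, on thin trees and on tree packings. It is an existence proof and does not give a polynomial-time algorithm.

**Key words:** ATSP, LP relaxation, integrality gap, iterative rounding

## 1 Introduction

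Let $G=(V,E)$ be a directed graph with arc costs $c\ge0$. The ATSP asks for a cheapest closed walk through all vertices. Such a walk is an integral vector that is balanced at each vertex and enters each cut. Asking that it enter each cut $k$ times gives the relaxation

$$\begin{aligned}\min\quad &c(x)\\ \text{subject to}\quad &x(\delta^{in}(S))\ge k&&\forall\,\emptyset\ne S\subsetneq V\\ &x(\delta^{in}(v))=x(\delta^{out}(v))&&\forall\, v\in V\\ &x\ge0.\end{aligned}\tag{1}$$

We call an integral solution a *$k$-fold tour*. It is an Eulerian $k$-arc-connected multigraph, and it need not decompose into $k$ tours. The value of (1) is $k$ times the Held–Karp bound [6].

For $k=1$ the gap is a constant [21], but it is at least 2 [4]. Does the conflict between balance and connectivity cost a constant factor for every unit of connectivity, or only a lower-order term? We show that it costs only a lower-order term.

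**Notation.** Fix a root $r\in V$. Let $E(A,B)$ be the set of arcs between $A$ and $B$, in either direction, and let $\delta(S)=E(S,V-S)$. For $y\in\mathbb R^E$ put

$$y(A,B)=y(E(A,B)),\qquad d_y(S)=y(\delta(S)),\qquad b_y(S)=y(\delta^{in}(S))-y(\delta^{out}(S)).$$

The imbalance $b_y$ is additive over vertices. A vector $y\ge0$ is a *circulation* if $b_y=0$. It is *$K$-connected* if $d_y(S)\ge K$ for all $\emptyset\ne S\subsetneq V$. Thus (1) describes the $2k$-connected circulations.

A set $S$ *divides* $X$ if $X$ meets both $S$ and $V-S$. Sets $X,Y$ *cross* if $X\cap Y$, $X-Y$, $Y-X$ and $V-(X\cup Y)$ are all nonempty. Spanning trees ignore directions. Graphs are loopless and have at least two vertices. All implicit constants are absolute.

**The approach.** Nguyen [19] relaxed the balance condition to approximate balance on every cut, studied the extreme solutions by token counting, and restored balance with Hoffman's theorem at a constant-factor loss. We follow this plan, but keep the relative imbalance of every cut at $o(1)$, so that the repair is almost free.

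There are two obstacles. First, iterative rounding makes a constant error on each set of a laminar family, and on other cuts these errors can add up over the depth of the family. We identify a property, *stiffness*, that prevents this. We then construct a stiff family that controls all near-minimum cuts. Second, a cut of very large fractional value may receive few integral arcs. We repair such cuts using a tiny multiple of the solution that is left unrounded.

**Our results.** Theorem 1 states that the integrality gap of (1) is $1+O(k^{-1/16})$. Equivalently, the cheapest $k$-fold tour costs between $k$ and $k+O(k^{15/16})$ times the Held–Karp bound. Solving (1) therefore estimates the optimum within a factor $1+O(k^{-1/16})$.

**Related Work.** Svensson, Tarnawski and Végh [21] proved the first constant bound for $k=1$. It was improved in [22], brought below 15 in [23], and improved again in [5]. Taking $k$ copies of a tour gives the same constant for (1). When $k\gg\log|V|$, independent rounding [10] and Hoffman's theorem give $1+o(1)$. We know of no earlier bound that tends to 1 independently of $|V|$.

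For undirected $k$-edge-connected multigraphs, where there is no balance condition, the ratio $1+O(1/\sqrt k)$ was proved in [11] and $1+O(1/k)$ in [7]; see also [14]. For digraphs with unit costs and no balance condition, see [16].

Thin trees were combined with Hoffman's theorem in [2]. The strong thin tree conjecture was recently proved by OpenAI [20], building on [1] and [17]. We use that theorem, and Lemma 11 adapts the halving argument in its proof. Raising connectivity in stages, through a few laminar families at each stage, is an idea of Klein, Olver and Yeoh [12]. Lemma 3 extends a counting argument of Könemann, Parekh and Pritchard [13], in the framework of Jain [9]. Lemma 5 is an elementary piece of the theory of near-minimum cuts [3].

## 2 The integrality gap for k-fold tours tends to one

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every digraph, all costs $c\ge0$, every integer $k\ge1$ and every rational solution $x$ of (1), there is a $k$-fold tour on the support of $x$ of cost at most $(1+Ck^{-1/16})\,c(x)$.*

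We begin with the repair of balance.

**Lemma 1 (Hoffman [8]).** *Let $0\le l\le h$. A circulation between $l$ and $h$ exists if and only if $l(\delta^{in}(S))\le h(\delta^{out}(S))$ for all $S$.* □

**Lemma 2.** *Let $x$ be a circulation, and let $z\ge0$ be integral and supported on the support of $x$. Suppose $|b_z(S)|\le\alpha\, d_{x+z}(S)$ for all $S$, where $\alpha\le1/2$. Then some integral circulation $z'\ge z$ on this support costs at most $c(z)+4\alpha\,c(x+z)$.*

*Proof.* Put $v=x+z$. Since $b_v=b_z$, we have $v(\delta^{out}(S))\ge d_v(S)/4$. Hence Lemma 1 applies with $l=z$ and $h=z+4\alpha v$. The minimum-cost circulation problem on the support of $x$, with lower bounds $z$ and no upper bounds, has an integral optimum. □

The rounding has two stages, proved in Sections 4 and 5. In both, $K$ is at least a sufficiently large constant.

**Theorem 2.** *For every rational $K$-connected circulation $x$ there is an integral $z\ge0$ on its support such that*

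- *$c(z)\le c(x)$;*
- *$z+x/K$ is $(K-O(K^{2/3}\log K))$-connected;*
- *$|b_z(S)|\le O(K^{-1/3}\log K)\,d_{x+z}(S)$ for all $S$.*

**Theorem 3.** *Let $z\ge0$ be integral and let $w$ be a rational circulation such that $z+w$ is $K$-connected. Then there is an integral $u\ge0$ on the support of $w$ such that*

- *$c(u)\le O(K^{3/16})\,c(w)$;*
- *$z+u$ is $(K-O(K^{15/16}))$-connected;*
- *$|b_u(S)|\le 3d_w(S)+O(K^{-1/4})\,d_{z+u}(S)$ for all $S$.*

*Proof (Proof of Theorem 1).* Let $K=\lceil 2k+Ak^{15/16}\rceil$ for a large constant $A$, and let $x'=\frac{K}{2k}x$. Apply Theorem 2 to $x'$, and then Theorem 3 with $w=x'/K$. The resulting integral vector $z+u$ is $(K-O(K^{15/16}))$-connected. For $A$ large enough it is therefore $2k$-connected, for every $k\ge1$.

Its cost is at most $(1+O(K^{-13/16}))c(x')$. It satisfies the hypothesis of Lemma 2 for $x'$, with $\alpha=O(K^{-1/4})$. That lemma gives a $2k$-connected integral circulation of cost $(1+O(K^{-1/4}))c(x')=(1+O(k^{-1/16}))c(x)$. □

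## 3 Rounding along a laminar family

Let $\mathcal L$ be a laminar family of nonempty subsets of $V-r$. Let $\bar{\mathcal L}$ be $\mathcal L$ together with $V$ and all singletons. Parents and children are taken in $\bar{\mathcal L}$, and $A^+$ denotes the parent of $A$. A *node* is a member of $\bar{\mathcal L}$ that is not a singleton.

Let $y$ be $K$-connected, let $p\ge1$ be an integer, and let $0<g\le K$. We call $\mathcal L$ *$(p,g)$-stiff* if two conditions hold.

1. $d_y(L)\le2K-2g$ for all $L\in\mathcal L$.
2. If $L_0\subset\dots\subset L_p$ are in $\mathcal L$ and $S$ divides every $L_i-L_{i-1}$, then $y(D\cap S,D-S)\ge g$ for $D=L_p-L_0$.

**Theorem 4.** *Let $y$ be rational and $K$-connected, and let $\mathcal L$ be $(p,g)$-stiff. For each $A\in\mathcal L$, let at most four subsets of $E(A,A^+-A)$ be marked. Then for every $w\ge0$ there is an integral $u$ with $\lfloor w\rfloor\le u\le\lceil w\rceil$ and $c(u)\le c(w)$ such that*

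*(a) $|u(R)-w(R)|=O(1)$ if $R$ is marked or $R=\delta(A)$ with $A\in\mathcal L$;*

*(b) $|b_{u-w}(S)|\le O(p/g)\,d_y(S)$ for all $S$.*

We need two lemmas. The first does not use stiffness.

**Lemma 3.** *For each node $N$, let $\mathcal T_N$ be a laminar family of unions of children of $N$. Then there is a vector $u$ as in Theorem 4, with (b) replaced by $|b_{u-w}(F)|=O(1)$ for all $F\in\bigcup_N\mathcal T_N$.*

*Proof.* Start with $u=w$. We keep $u$ between $\lfloor w\rfloor$ and $\lceil w\rceil$, and fix each coordinate once it is integral. Call $X$ *heavy* if $\delta(X)$ contains more than 24 fractional arcs. A set that is not heavy never becomes heavy.

We maintain the laminar family $\mathcal F=\bar{\mathcal L}\cup\bigcup_N\mathcal T_N$. It changes at most once at each node. The first time that $N$ has exactly one heavy child $A$, we replace $\mathcal T_N$ by the nonempty sets $F-A$, $F\in\mathcal T_N$, together with $N-A$.

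We impose the following constraints.

- While $X\in\mathcal F$ is heavy, each of $u(\delta^{in}(X))$ and $u(\delta^{out}(X))$ stays between the floor and the ceiling of its value when $X$ entered $\mathcal F$.
- While a marked set $R$ has more than 24 fractional arcs, $u(R)=w(R)$.

We repeatedly move to a cheapest extreme solution and update the constraints. Each constrained quantity changes by at most 25, up to the time its set leaves $\mathcal F$, if it does. If $F$ is replaced by $F-A$, its imbalance remains controlled because $b_u(F)=b_u(F-A)+b_u(A)$. So it suffices to show that each move makes a new coordinate integral.

Suppose not. Then the $m\ge1$ fractional coordinates are determined by $m$ linearly independent tight constraints. Let $\ell\ge1$ be the number of minimal heavy members of $\mathcal F$.

*At most $8\ell$ of the constraints come from marked sets.* If a marked set of $A$ is still constrained, then both $A$ and $A^+-A$ are heavy. A node with $h\ge2$ heavy children accounts for at most $4h\le8(h-1)$ such constraints. A node $N$ with exactly one heavy child $A$ accounts for at most four. If it accounts for any, then $A$ and $N-A$ are disjoint heavy members of $\mathcal F$.

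Consider the tree of members of $\mathcal F$ that contain a heavy member. It has $\ell$ leaves, so the sum of (number of children $-\,1$) over its non-leaves is $\ell-1$. In the two cases above, the members that are unions of at least two children of $N$ contribute at least $h-1$ and at least 1, respectively. This proves the bound.

*The other constraints.* Put a token on each end of each fractional arc. The minimal heavy sets hold at least $25\ell$ tokens. Partition the forest of heavy members into fewer than $2\ell$ chains, in which each set other than the lowest has exactly one child in the forest.

Let $X\subsetneq X'$ carry consecutive in-degree constraints of our system in one chain. On the fractional arcs, the difference of these constraints is a nonzero vector with entries in $\{0,\pm1\}$ and with integral value. Hence it involves at least two fractional arcs. Each of them has an end in $X'-X$, and we give the tokens at those ends to the constraint of $X'$. Do the same for the out-degree constraints.

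Arcs used for in-degree constraints run inward along the chain, and the others run outward. So no token is used twice, and none of the tokens used lies in a minimal heavy set. Each chain has at most two constraints without tokens. Therefore

$$m\le\tfrac12(2m-25\ell)+4\ell+8\ell<m,$$

a contradiction. □

**Lemma 4 (strong thin tree theorem [20]).** *Every $q$-edge-connected multigraph has a spanning tree that contains at most an $O(1/q)$ fraction of the edges of every cut.* □

By scaling, Lemma 4 also holds for rational edge weights.

*Proof (Proof of Theorem 4).* For each node $N$, contract each child of $N$, and contract $V-N$ if it is nonempty. Apply Lemma 4 with weights $y$. Root the tree at $V-N$, or anywhere if $N=V$. Let $\mathcal T_N$ consist of the vertex sets below its edges, and apply Lemma 3. This gives (a).

Write $b=b_{u-w}$. Let $U$ be a union of children of $N$. Up to a multiple of $\mathbf 1_V$, its indicator is a signed sum of indicators of members of $\mathcal T_N$, one for each tree edge leaving $U$. Since $b(V)=0$,

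$$|b(U)|\le O(1)\,d_y(U)/K.\tag{2}$$

Fix $\emptyset\ne S\subsetneq V$. We give each member of $\bar{\mathcal L}$ a label. It is 1 for subsets of $S$ and 0 for subsets of $V-S$, and it will be chosen in $\{0,1\}$ for divided members. Let $U_N$ be the union of the children of $N$ whose label differs from that of $N$. Telescoping from $V$ down to the singletons gives

$$|b(S)|\le\sum_N|b(U_N)|.$$

Only divided nodes contribute. Let $j_N$ be the number of divided children of $N$. Let $\kappa_N$ be the $y$-weight of the arcs of $\delta(S)$ that join two undivided children of $N$. Then

$$d_y(U_N)\le\kappa_N+2K(1+j_N),\qquad\sum_N\kappa_N\le d_y(S).\tag{3}$$

Put $\beta=d_y(S)/g\ge1$. By the first stiffness condition, every divided $L\in\mathcal L$ satisfies

$$y(L\cap S,L-S)\ge\tfrac12\bigl(2K-d_y(L)\bigr)\ge g.$$

So the tree of divided nodes has at most $\beta$ leaves. By (2) and (3), the node $V$ and the nodes with $j_N\ne1$ contribute $O(\beta)$ in total, whatever their labels.

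The remaining divided nodes form $O(\beta)$ chains $L_1\subset L_2\subset\cdots$, where $L_{i-1}$ is the only divided child of $L_i$. Label $L_i$ by 1 exactly when its layer $L_i-L_{i-1}$ lies in $S$. Group the layers into runs. A run is either one divided layer or a maximal sequence of undivided layers on the same side of $S$. Then $U_{L_i}=\emptyset$ unless the layer of $L_i$ begins a run.

The union of two consecutive runs is divided by $S$. By stiffness, any $2p$ consecutive runs therefore contain weight at least $g$ of $\delta(S)$. Layers are disjoint, so there are $O(p\beta)$ runs over all chains. Now (2) and (3) give $|b(S)|=O(p\beta)$. □

## 4 Rounding all but a small multiple of the solution

In this section we prove Theorem 2. We round only a small fraction of the solution at a time, so that only near-minimum cuts are at risk.

Fix a rational $K$-connected $y$. Write $d=d_y$, and call $s(X)=d(X)-K$ the *slack* of $X$. Recall that

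$$\begin{aligned}d(X)+d(Y)&=d(X\cap Y)+d(X\cup Y)+2y(X-Y,Y-X)\\&=d(X-Y)+d(Y-X)+2y(X\cap Y,V-(X\cup Y)).\end{aligned}\tag{4}$$

If $X$ and $Y$ cross, each of the four sets on the right thus has slack at most $s(X)+s(Y)$. Each of the two weights $y(\cdot,\cdot)$ is at most half of that sum.

A *$\sigma$-split* of $T$ is a set $\emptyset\ne U\subsetneq T$ such that both $U$ and $T-U$ have slack at most $\sigma$. We will use

$$\begin{aligned}2y(U,T-U)&=d(U)+d(T-U)-d(T),\\ 2y(U,V-T)&=d(U)+d(T)-d(T-U).\end{aligned}\tag{5}$$

**Lemma 5.** *Let $\emptyset\ne T\subsetneq V$ and $s(T)\le\sigma<K/5$. Then the $\sigma$-splits of $T$ are the members of a chain and their complements in $T$.*

*Proof.* By (5), a split $U$ has $y(U,T-U)\le K/2+\sigma$ and $y(U,V-T)\ge(K-\sigma)/2$. Two splits cannot cut $T$ into four nonempty pieces, since the cut values of the pieces would sum to at most $3K+5\sigma<4K$. Three splits cannot be pairwise disjoint, since $3(K-\sigma)/2>d(T)$.

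Let $U_0$ be a minimal split. By the first fact, every split or its complement contains $U_0$. If two splits containing $U_0$ were not nested, their union would be $T$. Their complements and $U_0$ would then contradict the second fact. □

In particular, the partition of $T$ generated by a nonempty collection of $\sigma$-splits has two *end parts*, and these are $\sigma$-splits themselves.

Let $0<\theta\le K/200$. Call a nonempty $S\subseteq V-r$ *critical* if $s(S)\le\theta$.

**Lemma 6.** *There is a $(150,\theta)$-stiff family $\mathcal L$ whose members have slack at most $11\theta$, with the following property. Every critical $S$ either belongs to $\mathcal L$ or contains two disjoint members $A$, each with $y(A,V-S)\ge K/2-6\theta$.*

*Proof.* **Construction.** Let $\mathcal L_0$ consist of the critical sets that are crossed by no set of slack at most $4\theta$. List the other critical sets as $T_1,T_2,\dots$ in order of nonincreasing size.

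Call a split of $T_i$ *admissible* if it divides no member of $\mathcal L_0$ contained in $T_i$. Let $\mathcal U_i$ consist of $T_i$ and its admissible $10\theta$-splits. Let $\Pi_i$ be the partition of $V$ generated by $\mathcal U_1\cup\dots\cup\mathcal U_i$.

Some $Y\subseteq V-r$ of slack at most $4\theta$ crosses $T_i$. By (4), $T_i\cap Y$ is a $5\theta$-split. It is admissible because $Y$ crosses no member of $\mathcal L_0$ and $Y\not\subseteq T_i$. So $\Pi_i$ has at least two parts in $T_i$.

We claim that on $T_i$, the partition $\Pi_i$ is generated by $11\theta$-splits of $T_i$. Let $X\in\mathcal U_j$ divide $T_i$, with $j<i$. If $X\not\subseteq T_i$, the two sets cross, and $X\cap T_i$ is an $11\theta$-split by (4). If $X\subseteq T_i$, then $X=T_j-X'$ for some $X'\in\mathcal U_j$. By the ordering, neither $T_j$ nor $X'$ is contained in $T_i$. So each of them is covered by the first case or does not divide $T_i$. This proves the claim.

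Let $\mathcal L$ consist of $\mathcal L_0$ and, for each $i$, the two end parts of $T_i$ in $\Pi_i$. An end part $A$ of $T_i$ is an $11\theta$-split, and it lies in $T_i\cap Y$ or in $T_i-Y$. By (5),

$$K/2-6\theta\le y(A,V-T_i)\le K/2+3\theta.\tag{6}$$

The end parts form a laminar family because the partitions $\Pi_i$ refine one another. A set $X\in\mathcal L_0$ crosses no critical set. If $X\subset T_i$, then for each $j\le i$ the set $X$ is inside $T_j$ or disjoint from it. By admissibility, $X$ then lies in one part of $\Pi_i$. Hence $\mathcal L$ is laminar. Only the second stiffness condition remains to be proved.

**Stiffness.** Suppose that $L_0\subset\dots\subset L_{150}$ and $S$ violate it. Put $P=(L_{150}-L_0)\cap S$ and $Q=(L_{150}-L_0)-S$, so that $y(P,Q)<\theta$.

Suppose that for five indices $j$ some $X\in\mathcal L_0$ satisfies $L_j\subseteq X\subsetneq L_{j+1}$. The first, third and fifth give sets $X_1\subset X_2\subset X_3$ such that $S$ divides both differences. By (4), the sets $X_1\cup(X_3\cap P)$ and $X_1\cup(X_3\cap Q)$ have total slack at most $4\theta$. Both cross $X_2$, which is impossible.

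So there are at most four such indices. We may therefore pass to 29 consecutive sets, renamed $L_0\subset\dots\subset L_{28}$, such that no $X\in\mathcal L_0$ has $L_0\subseteq X\subseteq L_{28}$. Restrict $P$ and $Q$ to $L_{28}-L_0$. Each $L_l$ is now an end part of a critical set, which we call $T^l$.

Fix $l<28$. Apply (4) to $L_l\cup P$ and $L_l\cup Q$. These two sets have total slack at most $24\theta$. It follows that $P-L_l$ and $Q-L_l$ are $24\theta$-splits of $V-L_l$, and that

$$y(L_l,V-L_{28})\le12\theta.\tag{7}$$

The set $V-T^l$ is also a $24\theta$-split of $V-L_l$. Since $P-L_l$ and $Q-L_l$ are disjoint, Lemma 5 shows that $V-T^l$ is nested with one of them. It contains $r$ and they do not. Hence $T^l$ is disjoint from $P-L_l$ or from $Q-L_l$. By symmetry, assume that the first alternative holds for at least 14 indices.

For consecutive indices $l<m$ among these, let $U=P\cap(L_m-L_l)$. Every arc between $U$ and $T^m-U$ joins $U$ to $L_l$, to $Q$, or to $V-L_{28}$.

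- Arcs of the first kind lie in $E(L_l,V-T^l)$. By (6), they weigh at most $K/2+3\theta$.
- By (7), arcs of the other two kinds weigh at most $13\theta$ in total over all the sets $U$. There are at least 13 such sets, and they are disjoint.

So some $U$ has $y(U,T^m-U)\le K/2+4\theta$. By (5), it is a $9\theta$-split of $T^m$.

This split is admissible. Indeed, suppose that $U$ divides $X\in\mathcal L_0$ with $X\subset T^m$. Then $X$ lies in the part $L_m$. It does not contain $L_l$ and is not contained in $L_l$, so it is disjoint from $L_l$. Thus $X\subseteq P\cup Q$ meets both $P$ and $Q$. Then (5) gives $y(P,Q)\ge(K-\theta)/2>\theta$, which is false.

So an admissible $10\theta$-split of $T^m$ divides the end part $L_m$. This contradicts the construction. □

**Lemma 7.** *Let $y$ be rational and $K$-connected, let $0<\eta\le1/400$, and let $0\le w\le\eta y$. There is an integral $u\ge0$ on the support of $w$, with $c(u)\le c(w)$, such that $y-w+u$ is $(K-O(\eta^2K+1))$-connected and*

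$$|b_{u-w}(S)|\le O\bigl(1/(\eta K)\bigr)\,d_y(S)\quad\text{for all }S.$$

*Proof.* Take $\theta=2\eta K$ and the family $\mathcal L$ of Lemma 6. We first choose the marked sets.

Let $S\notin\mathcal L$ be critical. Enlarge its two members from Lemma 6 to maximal members of $\mathcal L$ inside $S$, and say that $S$ *uses* these. They remain disjoint. Otherwise they would be one set $A$ with $y(A,V-S)\ge K-12\theta$. Then $y(S-A,V-S)\le13\theta$, so $y(A,S-A)\ge K-13\theta$, which contradicts $s(A)\le11\theta$.

If $S$ uses $A$, then $A^+$ either contains $S$ or crosses it. Define

$$R(A,S)=\begin{cases}E(A,V-S)&\text{if }S\subset A^+,\\ E(A,A^+-S)&\text{otherwise.}\end{cases}$$

In the second case the omitted arcs of $E(A,V-S)$ weigh at most $6\theta$, by (4). So in both cases $y(R(A,S))\ge K/2-12\theta$.

Fix $A$. Two non-nested sets $S,S'$ that use $A$ cross, so $y(A,V-(S\cup S'))\le\theta$. Three pairwise non-nested ones would give $d(A)\ge3(K/2-6\theta)-3\theta>K+11\theta$. By Dilworth's theorem, the sets that use $A$ form at most two chains. Separating the two cases in the definition of $R$ gives at most four classes.

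Let $S^*$ be the largest set of a class. Then $R(A,S^*)\subseteq\delta(S)$ for every $S$ in the class. In the first case mark $E(A,S^*-A)=\delta(A)-R(A,S^*)$. In the second case mark $R(A,S^*)$.

Apply Theorem 4. It gives the bounds on cost and imbalance, and an error of $O(1)$ on each $R(A,S^*)$. It remains to check the cuts $S\subseteq V-r$.

- If $S$ is not critical, its new value is at least $(1-\eta)(K+2\eta K)\ge K$.
- If $S\in\mathcal L$, it loses $O(1)$.
- Otherwise $\delta(S)$ contains two disjoint sets of the form $R(A,S^*)$. Its other arcs have $y$-weight at most $25\theta$. So it loses at most $25\eta\theta+O(1)$. □

*Proof (Proof of Theorem 2).* Let $\eta=1/\lceil K^{1/3}\rceil$ and $J=\lceil\eta^{-1}\ln K\rceil$. Start with $z_0=0$. For $j=0,\dots,J-1$, apply Lemma 7 to

$$y_j=z_j+(1-\eta)^jx,\qquad w_j=\eta(1-\eta)^jx,$$

using the current lower bound on the connectivity of $y_j$. Add the resulting vector to $z_j$ to obtain $z_{j+1}$, and put $z=z_J$.

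The total loss of connectivity is $O(J(\eta^2K+1))=O(K^{2/3}\log K)$. In particular the lower bound stays above $K/2$. Also $y_J\le z+x/K$ and $c(z)\le\sum_jc(w_j)\le c(x)$.

Each $w_j$ is a circulation and $y_j\le x+z$. Hence $|b_z(S)|\le O(J/(\eta K))\,d_{x+z}(S)$, as required. □

## 5 Covering the cuts that remain

We now prove Theorem 3. We first add arcs so that there are almost $K/2$ disjoint spanning trees. After that, the deficient cuts can be covered through a few stiff families.

We use three known results. For an edge $e=vv'$, put $\chi_e=\mathbf 1_v-\mathbf 1_{v'}$. "Disjoint" trees are edge-disjoint.

**Lemma 8 ([20], Sections 4 and 5).**

*(a) Let $H$ be a multigraph with $q$ disjoint spanning trees, where $q$ is at least an absolute constant. There is a positive definite $X\succeq\sum_{e\in H}\chi_e\chi_e^{\sf T}$ with $\mathbf 1_S^{\sf T}X\mathbf 1_S\le3|\delta_H(S)|$ for all $\emptyset\ne S\subsetneq V$, such that the edges with $\chi_e^{\sf T}X^{-1}\chi_e\le4q^{-1/2}$ contain $\lfloor(1-q^{-1/16})q\rfloor$ disjoint spanning trees.*

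*(b) Let $B$ be a union of $q'$ disjoint spanning trees, and let $\rho>0$. There are a linear map $M$ and vectors $a_e\in\mathbb R^{|V|-1}$, each a positive multiple of $M\chi_e$, with $\sum_{e\in B}a_ea_e^{\sf T}=I$ and $\|a_e\|^2\le(1+\rho)/q'$. Every $B'\subseteq B$ with $\sum_{e\in B'}a_ea_e^{\sf T}\succeq\mu I$, $\mu>0$, contains $\lfloor\mu q'/(1+\rho)\rfloor$ disjoint spanning trees.* □

**Lemma 9 (Kyng, Luh and Song [15]).** *For any vectors $v_i$ there are signs $\xi_i\in\{\pm1\}$ with*

$$\Bigl\|\sum_i\xi_iv_iv_i^{\sf T}\Bigr\|\le4\Bigl\|\sum_i\|v_i\|^2v_iv_i^{\sf T}\Bigr\|^{1/2}.\qquad\square$$

**Lemma 10 (Klein, Olver and Yeoh [12], Lemma 3.8).** *Let a multigraph have $t$ disjoint spanning trees and edge-connectivity at least $(2-\epsilon)t$, where $0<\epsilon<4/5$. Then the nonempty subsets of $V-r$ with cut value below $(2-3\epsilon/4)t$ form a union of at most $13\epsilon^{-2}$ laminar families.* □

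**Lemma 11.** *Under the hypotheses of Theorem 3, there is an integral $u_0\ge0$ on the support of $w$ such that $z+u_0$ has $K/2-O(K^{15/16})$ disjoint spanning trees, $c(u_0)\le2c(w)$, and*

$$d_{u_0}(S)\le3d_w(S)+O(K^{-1/4})\,d_z(S)\quad\text{for all }S.$$

*Proof.* For a large $J$, choose $w_J\in2^{-J}\mathbb Z^E$ with $w\le w_J\le2w$. We construct $w_j\in2^{-j}\mathbb Z^E$ for $j=J-1,\dots,0$, such that the multigraph $H_j=2^j(z+w_j)$ has $q_j$ disjoint spanning trees. A $2t$-edge-connected multigraph has $t$ disjoint spanning trees [18], so we can take $q_J=\lfloor2^{J-1}K\rfloor$.

Let $j\ge1$ and $q=q_j$. Apply Lemma 8(a) to $H_j$, and let $B$ be the union of the resulting trees. Apply Lemma 8(b) to $B$ with $\rho=1/q$. Write $B=B_z\cup B_w$, according to whether an edge comes from $z$ or from $w_j$.

For $e\in B_w$ put $v_e=(X^{-1/2}\chi_e,\,a_e)$. Then $\|v_e\|^2\le5q^{-1/2}$ and $\sum v_ev_e^{\sf T}\preceq2I$. Lemma 9 gives signs with

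$$\Bigl\|\sum_{e\in B_w}\xi_ev_ev_e^{\sf T}\Bigr\|\le\gamma_j:=13q^{-1/4}.\tag{8}$$

Let $B'_w$ be the cheaper sign class. Define $w_{j-1}$ by giving weight $2^{1-j}$ to each edge of $B'_w$. Then $c(w_{j-1})\le c(w_j)$. Testing (8) on the vector $(X^{1/2}\mathbf 1_S,0)$ gives

$$d_{z+w_{j-1}}(S)\le(1+3\gamma_j)\,d_{z+w_j}(S).\tag{9}$$

The copies of one arc in $B_z$ have parallel vectors $a_e$. For each arc keep half of these copies, rounded up, choosing those with the longest vectors. Call the kept set $B'_z$. Since $2^jz$ is even, $B'=B'_z\cup B'_w$ is a subgraph of $H_{j-1}$.

By (8), $\sum_{e\in B'}a_ea_e^{\sf T}\succeq\frac12(1-\gamma_j)I$. So Lemma 8(b) allows

$$q_{j-1}\ge\bigl(1-2q_j^{-1/16}\bigr)\,q_j/2.$$

As long as $q_j\ge2^jK/4$, the relative losses sum to $O(K^{-1/16})$. For large $K$, induction therefore shows that this inequality holds for all $j$. Hence $q_0\ge K/2-O(K^{15/16})$ and $\sum_j\gamma_j=O(K^{-1/4})$. Take $u_0=w_0$ and multiply the inequalities (9). □

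*Proof (Proof of Theorem 3).* Take $u_0$ from Lemma 11. Since $|b_{u_0}(S)|\le d_{u_0}(S)$, its imbalance is within the required bound. The vector $z+u_0$ has $t$ disjoint spanning trees, where we choose $t$ with $K-O(K^{15/16})\le2t\le K$. Put $\epsilon=K^{-1/16}$.

**Covering one family.** Let $y\ge z+u_0$ be integral. Let $\mathcal L$ be a laminar family of nonempty subsets of $V-r$ with $d_y(L)\le(2-\epsilon)t$ for all $L\in\mathcal L$. We claim that $\mathcal L$ is $(p,\epsilon t/2)$-stiff for the $t$-connected vector $y$, where $p=\lceil2/\epsilon\rceil$.

The first condition is immediate. For the second, let $S$ divide every layer of $L_0\subset\dots\subset L_p$, and put $D=L_p-L_0$. The sets $L_0$, $V-L_p$ and the two pieces of each layer form a partition with $2p+2$ parts. Each spanning tree has at least $2p+1$ edges between parts. Each such edge lies in some $\delta(L_i)$ or joins the two pieces of a layer. Hence

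$$y(D\cap S,D-S)\ge(2p+1)t-(p+1)(2-\epsilon)t\ge t,$$

which proves the claim.

Each $L\in\mathcal L$ has $d_w(L)\ge K-d_z(L)\ge\epsilon t$. Apply Theorem 4 to the circulation $3w/\epsilon$, with no marked sets. We get an integral $u'$ with $c(u')\le3c(w)/\epsilon$ such that

$$d_{u'}(L)\ge3t-O(1)\ge2t\quad(L\in\mathcal L),\qquad |b_{u'}(S)|\le O(\epsilon^{-2}/K)\,d_y(S)\quad\text{for all }S.$$

Adding $u'$ *covers* $\mathcal L$.

**Raising the connectivity.** The subsets of $V-r$ with cut value below $3t/2$ in $z+u_0$ form a laminar family. Indeed, two crossing sets define a partition into four parts, and at least $3t$ edges run between these parts. Covering this family raises the connectivity to at least $(2-\epsilon_0)t$, where $\epsilon_0=1/2$.

Put $\epsilon_{i+1}=3\epsilon_i/4$. While $\epsilon_{i+1}\ge\epsilon$, apply Lemma 10 to the current vector with parameter $\epsilon_i$, and cover each resulting family. This raises the connectivity to $(2-\epsilon_{i+1})t$. At the end it is at least $(2-4\epsilon/3)t=K-O(K^{15/16})$.

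We have covered $O(\epsilon^{-2})$ families. Let $u$ be the sum of $u_0$ and the vectors added for them. Then $c(u)\le O(\epsilon^{-3})c(w)=O(K^{3/16})c(w)$. The added vectors have total imbalance at most $O(\epsilon^{-4}/K)\,d_{z+u}(S)=O(K^{-3/4})\,d_{z+u}(S)$ on each set $S$. □

**Note:** The exponent $1/16$ comes from Lemma 8(a), which is proved in [20] by a fixed-point argument. We do not know whether the gap of (1) is $1+O(1/k)$, as it is for undirected multigraphs.

## References

1. N. Anari, S. Oveis Gharan: Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. FOCS 2015.
2. A. Asadpour, M.X. Goemans, A. Mądry, S. Oveis Gharan, A. Saberi: An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. Operations Research 65 (2017).
3. A.A. Benczúr, M.X. Goemans: Deformable polygon representation and near-mincuts. Bolyai Society Mathematical Studies 19 (2008).
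4. M. Charikar, M.X. Goemans, H. Karloff: On the integrality ratio for asymmetric TSP. FOCS 2004.
5. M. Hajiaghayi, C. Yun: A common improved bound for asymmetric TSP and path TSP. arXiv:2611.18498.
6. M. Held, R.M. Karp: The traveling-salesman problem and minimum spanning trees. Operations Research 18 (1970).
7. D.E. Hershkowitz, N. Klein, R. Zenklusen: Ghost value augmentation for $k$-edge-connectivity. STOC 2024.
8. A.J. Hoffman: Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. Proc. Symp. Applied Mathematics 10 (1960).
9. K. Jain: A factor 2 approximation algorithm for the generalized Steiner network problem. Combinatorica 21 (2001).
10. D.R. Karger: Random sampling in cut, flow, and network design problems. Mathematics of Operations Research 24 (1999).
11. A.R. Karlin, N. Klein, S. Oveis Gharan, X. Zhang: An improved approximation algorithm for the minimum $k$-edge connected multi-subgraph problem. STOC 2022.
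12. N. Klein, N. Olver, Z.S. Yeoh: Removing spanning trees better than Nash-Williams. arXiv:2612.02321.
13. J. Könemann, O. Parekh, D. Pritchard: Multicommodity flow in trees: packing via covering and iterated relaxation. Algorithmica 68 (2014).
14. N. Kumar, C. Swamy: Almost tight additive guarantees for $k$-edge-connectivity. arXiv:2506.20906.
15. R. Kyng, K. Luh, Z. Song: Four deviations suffice for rank 1 matrices. Advances in Mathematics 375 (2020).
16. B. Laekhanukit, S. Oveis Gharan, M. Singh: A rounding by sampling approach to the minimum size $k$-arc connected subgraph problem. ICALP 2012.
17. A.W. Marcus, D.A. Spielman, N. Srivastava: Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. Annals of Mathematics 182 (2015).
18. C.St.J.A. Nash-Williams: Edge-disjoint spanning trees of finite graphs. J. London Math. Soc. 36 (1961).
19. T. Nguyen: A simple LP relaxation for the Asymmetric Traveling Salesman Problem. APPROX 2008.
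20. OpenAI: The strong thin tree conjecture. Preprint, September 23, 2026, github.com/openai/math.
21. O. Svensson, J. Tarnawski, L.A. Végh: A constant-factor approximation algorithm for the asymmetric traveling salesman problem. J. ACM 67 (2020).
22. V. Traub, J. Vygen: An improved approximation algorithm for the asymmetric traveling salesman problem. SIAM J. Computing 51 (2022).
23. J. Vygen: Better approximation guarantee for asymmetric TSP. arXiv:2603.14334.
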